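# COMPACT SUBGRADIENTS, MARGINAL VALUES, AND ALEXANDROV'S THEOREM IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

We characterize the real Banach spaces on which every continuous convex function has a second-order Fréchet expansion at a dense set of points. They are the spaces that have an equivalent 2-smooth norm and contain no "quadratic tree." Among Banach lattices and UMD spaces, they are the spaces of type 2 that do not contain $\ell_2$. The same spaces are exactly those in which Rockafellar's formula for Clarke subgradients holds with proximal subgradients arising from compact quadratic forms. The result is applied to the differentiability of solutions of bounded nonconvex problems with respect to a linear tilt.

**1. Introduction.** Let $X$ be a real Banach space and $p:X\to(-\infty,\infty]$ a lower semicontinuous function. A vector $y\in X^*$ is a *proximal subgradient* of $p$ at a point $u$ where $p$ is finite if, for some $r$ and all small $h$,
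$$p(u+h)\ge p(u)+\langle y,h\rangle-r\|h\|^2. \tag{1}$$
For $X=R^m$, Rockafellar [1] proved that the Clarke subgradients are given by
$$\partial p(\bar u)=\operatorname{cl}\operatorname{co}\,[Y+Y_0]. \tag{2}$$
Here $Y$ consists of the limits of proximal subgradients $y^k$ at points $u^k\to\bar u$ with $p(u^k)\to p(\bar u)$, and $Y_0$ of the limits of $\lambda_ky^k$ for such sequences and $\lambda_k\downarrow0$. In infinite dimensions we take the limits and the closure in the weak* sense. Versions of (2) in that setting are found in [2]–[4].

Although (2) is a first-order formula, its force in [1] is of second order. In $R^m$ the last term of (1) is a quadratic form. When $p$ is an optimal value function, this form is the penalty in an augmented Lagrangian. When the parameters include a linear tilt of the objective, in which the optimal value is concave, it yields second-order sufficient conditions. For smooth enough data the optimal value is then shown to be twice differentiable at almost every feasible parameter. Our aim is to determine the Banach spaces in which exact second-order information survives.

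Call $u$ a *Taylor point* of a function $f$ if there are $y\in X^*$ and a continuous quadratic form $A$ with
$$f(u+h)=f(u)+\langle y,h\rangle+A(h)+o(\|h\|^2). \tag{3}$$
Alexandrov's theorem [5] says that almost every point is a Taylor point of a convex function on $R^m$. By a *compact form* we mean $A(h)=|Th|^2$, where $T$ is a compact operator from $X$ to a Hilbert space. Call $y$ a *compact subgradient* of $p$ at $u$ if, for some compact form $A$,
$$p(u+h)\ge p(u)+\langle y,h\rangle-A(h)+o(\|h\|^2). \tag{4}$$
In $R^m$ this is equivalent to (1). Hilbert space is not the right setting for either notion: on $\ell_2$ the function $-\|u\|^2$ has no compact subgradient, and $\sum\max\{u_n,0\}^2$ has no Taylor point (cf. [6]).

Points at which a concave function satisfies (1) were studied by Fabian [7]. They are dense when the norm is 2-smooth, by the theorem of Borwein and Preiss [8]. The existence of second derivatives was taken up by Borwein and Noll [6] and by Matoušková and Zajíček [9]. The closest result to ours is the recent one of Wang [10]. It characterizes, through smoothness of power type 2, the *separable* spaces on which convex functions are densely twice differentiable in the *Gâteaux* sense. Wang also obtains the Fréchet conclusion (3) in the particular spaces $\ell_r$, $2<r<\infty$.

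Theorem 1 below gives a necessary and sufficient condition for the Fréchet conclusion in an arbitrary Banach space, separable or not. The same condition is necessary and sufficient for (2) to hold with compact subgradients. Theorem 2 reduces it, for Banach lattices and UMD spaces, to type 2 and the absence of $\ell_2$. We do not know whether, in every 2-smooth space, the absence of $\ell_2$ suffices. Theorem 3 is the counterpart for tilted problems of the differentiability theorem in [1]. It asserts density instead of full measure, and needs no smoothness of the data.

Several ingredients are borrowed. The trees are modeled on the asymptotic games of Maurey, Milman and Tomczak-Jaegermann [11]. Asymptotic smoothness was used for first-order differentiability by Johnson, Lindenstrauss, Preiss and Schechtman [12]. In §3 we combine Preiss's idea [13] of seeking a nearly extremal derivative with Hopf's exponential barrier from the strong maximum principle. Lemma 3 is a variant of Pisier's martingale renorming [14]. The results of [10] are not used.

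**2. Characterization and the subgradient formula.** We say $X$ is *2-smoothable* if it has an equivalent norm whose modulus of smoothness is $O(t^2)$. Equivalently [15], for some equivalent norm and some $\kappa\ge1$,
$$\|x+h\|^2\le\|x\|^2+\langle Jx,h\rangle+\kappa\|h\|^2\quad\text{for all }x,h, \tag{5}$$
where $J$ is the derivative of $\|\cdot\|^2$. Such a space is reflexive, $J$ is continuous, and $\|Jx\|=2\|x\|$. In a 2-smoothable space we always use a norm satisfying (5).

A closed subspace of finite codimension will be called *cofinite*. A *quadratic tree* in $X$ is a set $S\subset X\times[0,1]$ that contains $(0,0)$ and has two properties:

(i) if $(x,s)\in S$, $0<t\le1-s$ and $Z$ is cofinite, there is $h\in Z$ with $\|h\|^2\le t$ and $(x+h,s+t)\in S$;

(ii) the number $\theta=\inf\{\|x\|\mid(x,1)\in S\}$ is positive.

In $\ell_2$ the set $\{(x,s)\mid\|x\|^2=s\le 1\}$ is an example. The existence of a tree is unaffected by renorming, since $x$ can be rescaled.

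THEOREM 1. *The following properties of a real Banach space $X$ are equivalent.*

(a) *Every continuous convex function on a nonempty open convex subset of $X$ has a dense set of Taylor points.*

(b) *Every Lipschitz convex function on $X$ has a Taylor point.*

(c) *For every lower semicontinuous $p:X\to(-\infty,\infty]$ and every $\bar u$ with $p(\bar u)$ finite, formula* (2) *holds with $Y$ and $Y_0$ formed from compact subgradients only.*

(d) *$X$ is 2-smoothable and contains no quadratic tree.*

COROLLARY. *These properties pass to closed subspaces and to quotients.*

Indeed, a tree in a subspace is a tree in $X$. If $\pi$ is a quotient map, an expansion (3) of $f\circ\pi$ is invariant under $\ker\pi$, and it descends to $f$ because $\pi$ is open.

It is trivial that (a) implies (b). We derive (c) from (d) in this section and (a) from (d) in §3. The converses are in §4.

Two standard facts will be used often. The first is Stegall's principle [16]: on a closed bounded convex subset of a reflexive space, a proper lower semicontinuous function that is bounded below attains its minimum after the addition of some linear functional of arbitrarily small norm. We call this *tilting*.

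The second concerns a continuous quadratic form $A\ge0$. It is compact if and only if for each $\epsilon>0$ one has $A\le\epsilon\|\cdot\|^2$ on some cofinite subspace. In that case $A$ is weakly continuous on the unit ball $B_X$, and $B_X$ is totally bounded for the seminorm $A^{1/2}$. We write $\|A\|=\sup_{B_X}|A|$.

LEMMA 1. *Suppose $X$ contains no quadratic tree. Let $g$ be Lipschitz on bounded sets, and let $\alpha,\delta>0$. Then there are $z$ with $\|z\|\le\delta$, a number $r\in(0,\delta]$ and a cofinite $Z$ such that*
$$g(z+k)\le g(z)+\alpha r^2\quad\text{for all }k\in Z\text{ with }\|k\|\le r.$$

PROOF. Suppose not, and let $S$ consist of the $(x,s)\in X\times[0,1]$ such that either $\|x\|>1$ or $g(\delta x)\ge g(0)+\alpha\delta^2s$. If $\|x\|>1$, property (i) holds with $h=0$. Otherwise it follows from the failure of the lemma for $z=\delta x$ and $r=\delta\sqrt t$. Property (ii) follows from the Lipschitz condition. So $S$ is a quadratic tree, a contradiction. ∎

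For a given $p$, put
$$E(u,y;v)=p(v)-p(u)-\langle y,v-u\rangle.$$
We measure the distance between pairs $(u,y)$ and $(u',y')$ by $\|u-u'\|+|p(u)-p(u')|+\|y-y'\|$. Suppose an inequality
$$E(u,y;v)\ge-A(v-u)-a\|v-u\|^2$$
holds for all $v$ in a bounded set at positive distance from $u$. If $a$ is increased by any positive amount, the inequality holds on that set for all pairs close enough to $(u,y)$. We refer to this as *persistence*.

PROPOSITION 1. *Assume* (d). *Let $p$ be lower semicontinuous with $p(0)=0$, and let $p(v)\ge-\epsilon\|v\|^2$ on a closed ball $U$ centered at $0$, where $\epsilon>0$. Then arbitrarily close to $(0,0)$ there is a pair $(u,y)$, with a compact form $B$, such that $\|B\|\le6\kappa^2\epsilon$ and*
$$E(u,y;v)\ge-6\kappa^2\epsilon\|v-u\|^2\quad\text{for all }v\in U,$$
$$E(u,y;u+h)\ge-B(h)+o(\|h\|^2).$$

PROOF. *Step 1.* Let $\alpha=\epsilon/(68\kappa^2)$ and let $\delta>0$ be small. Apply Lemma 1 to
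$$g(z)=-\inf_{v\in U}\{p(v)+2\epsilon\|v-z\|^2\},$$
obtaining $z,r,Z$. For $v\in U$ and $k\in Z$ with $\|k\|\le r$, let
$$\Phi(v,k)=p(v)+2\epsilon\|v-z-k\|^2+8\alpha\|k\|^2.$$
Then $\inf\Phi\le-g(z)$, while $\Phi\ge-g(z)+\alpha r^2$ when $\|k\|\ge r/2$. A tilt of norm less than $\delta$ produces a minimizer $(\hat u,\hat k)$ with $\Phi(\hat u,\hat k)<\inf\Phi+\alpha r^2$. Hence $\|\hat k\|<r/2$. Comparison with $(0,0)$ gives $\Phi(\hat u,\hat k)\le(2\epsilon+\alpha)\delta^2$. The lower bound on $p$ now yields $\|\hat u\|=O(\delta)$ and $p(\hat u)=O(\delta^2)$.

By minimality and (5), there are $\hat y\in X^*$ with $\|\hat y\|=O(\delta)$ and $y'\in Z^*$ such that
$$E(\hat u,\hat y;\hat u+h)\ge\langle y',k\rangle-2\kappa\epsilon\|h-k\|^2-8\kappa\alpha\|k\|^2$$
whenever $\hat u+h\in U$, $k\in Z$ and $\|k\|\le r/2$. Taking $h=0$ shows that $y'=0$. Taking $k=0$ gives
$$E(\hat u,\hat y;v)\ge-2\kappa\epsilon\|v-\hat u\|^2\quad\text{on }U. \tag{6}$$
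Let $\pi:X\to X/Z$ be the quotient map and $\nu$ the square of the quotient norm. Take for $k$ a point of $Z$ nearest to $h$, so that $\|k\|\le2\|h\|$. For some $\rho>0$ with $\hat u+\rho B_X\subset U$ we get
$$E(\hat u,\hat y;\hat u+h)\ge-2\kappa\epsilon\,\nu(\pi h)-32\kappa\alpha\|h\|^2\quad\text{for }\|h\|\le\rho. \tag{7}$$

*Step 2.* By (5), applied to representatives of least norm,
$$\nu(\xi+\zeta)+\nu(\xi-\zeta)\le2\nu(\xi)+2\kappa\nu(\zeta).$$
Let $\tilde\nu$ be the convolution of $\nu$ with an even mollifier on the finite-dimensional space $X/Z$. Then $\tilde\nu\ge\nu$, $D\tilde\nu(0)=0$, and $0\le\frac12D^2\tilde\nu(\xi)(\zeta,\zeta)\le\kappa\nu(\zeta)$. By (7), the function
$$\Psi(h)=E(\hat u,\hat y;\hat u+h)+2\kappa\epsilon\,\tilde\nu(\pi h)+33\kappa\alpha\|h\|^2$$
is at least $\kappa\alpha\|h\|^2$ on $\rho B_X$.

Tilt $\Psi$ to get a minimizer $\hat h$ on that ball, and put $u=\hat u+\hat h$. As the tilt and the support of the mollifier shrink, $\Psi(0)\to0$. Therefore $\hat h\to0$ and $p(u)\to p(\hat u)$. Expanding the last two terms of $\Psi$ at $\hat h$, we obtain a vector $y$, which tends to $\hat y$, such that
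$$E(u,y;v)\ge-3\kappa^2\epsilon\|v-u\|^2 \tag{8}$$
for $v\in\hat u+\rho B_X$, and
$$E(u,y;u+h)\ge-B_1(h)-\tfrac12\epsilon\|h\|^2\quad\text{for small }h. \tag{9}$$
Here $B_1(h)=\kappa\epsilon D^2\tilde\nu(\pi\hat h)(\pi h,\pi h)$ is a compact form with $\|B_1\|\le2\kappa^2\epsilon$. By (6) and persistence we can arrange that (8) holds on all of $U$. The pair $(u,y)$ is as close to $(0,0)$ as we please.

*Step 3.* Put $\epsilon_k=2^{-k}\epsilon$, and start from $u_0=0$, $y_0=0$, $A_0=0$, $U_0=U$. We construct pairs $(u_k,y_k)$, compact forms $A_k$ and closed balls $U_k$ centered at $u_k$ such that, for $j\le k$,
$$E(u_k,y_k;v)\ge-A_j(v-u_k)-a_{jk}\|v-u_k\|^2\quad\text{on }U_j, \tag{10}$$
where $a_{kk}=\epsilon_k$ and $a_{jk}<6\kappa^2\epsilon_j$.

Given stage $k$, apply Steps 1 and 2 to $h\mapsto E(u_k,y_k;u_k+h)+A_k(h)$, with $\epsilon_k$ for $\epsilon$. This gives a pair $(u_{k+1},y_{k+1})$ arbitrarily close to $(u_k,y_k)$ and a compact form $A_{k+1}$ with
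$$0\le A_{k+1}-A_k\le2\kappa^2\epsilon_k\|\cdot\|^2.$$
By (9), the case $j=k+1$ of (10) holds on a small ball $U_{k+1}\subset\operatorname{int}U_k$. For $j\le k$, (8) gives the required inequality on $U_k$ with the constant $3\kappa^2(\epsilon_j+\dots+\epsilon_k)<6\kappa^2\epsilon_j$. Persistence gives it on $U_j\setminus U_k$.

Make the successive distances between pairs summable, with small sum. Then $u_k\to u$, $y_k\to y$, and $p(u_k)$ converges. The $A_k$ increase and converge in norm to a compact form $B$ with $\|B\|\le6\kappa^2\epsilon$. The point $u$ is interior to every $U_j$. Lower semicontinuity and (10) with $v=u$ show that $p(u_k)\to p(u)$. In the limit,
$$E(u,y;v)\ge-A_j(v-u)-6\kappa^2\epsilon_j\|v-u\|^2\quad\text{on }U_j$$
for every $j$. Since $A_0=0$ and $A_j\le B$, both assertions follow. ∎

PROOF THAT (d) IMPLIES (c). In an Asplund space, and so in a reflexive one, (2) holds with $Y$ and $Y_0$ formed from Fréchet subgradients [4, Theorems 2.34, 2.38 and 3.57]. Compact subgradients are Fréchet subgradients, and by Proposition 1 they approximate every proximal pair. It remains to approximate a Fréchet pair by proximal ones.

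We may take the pair to be $(0,0)$, with $p(0)=0$. Given $\eta>0$, choose $r\in(0,\eta]$ with $p\ge-\eta\|\cdot\|$ on $rB_X$. Minimize $p+(4\eta/r)\|\cdot\|^2$ on this ball after a tilt of norm at most $\eta$. The minimizer $u$ is interior, and $|p(u)|\le\eta r$. By (5), $p$ has a proximal subgradient at $u$ of norm at most $9\eta$. ∎

**3. Existence of Taylor points.** Assume (d). Near any point of its open domain, a continuous convex function agrees with a Lipschitz convex function on $X$. To prove (a), we may therefore fix a function $f$ of the latter kind.

At a point $x$ of Fréchet differentiability let
$$R_x(h)=f(x+h)-f(x)-\langle f'(x),h\rangle\ge0.$$
Note that an estimate $f(x+h)\le f(x)+\langle y,h\rangle+O(\|h\|^2)$ forces $y=f'(x)$, by convexity. Call $\sigma=(x,A)$ a *contact* if $A$ is a compact form and
$$R_x(h)\le A(h)+o(\|h\|^2).$$
Contacts exist over a dense set of points. To see this, tilt $-f+n\|\cdot-x_0\|^2$ on a small ball around $x_0$, with $n$ large, to get a proximal subgradient of $-f$. Then apply Proposition 1.

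Put $G_\sigma=\max\{R_x,A\}$. For another contact $\sigma'=(x',A')$, define
$$d(\sigma,\sigma')=\|x-x'\|+\|f'(x)-f'(x')\|+\sup_{0<\|h\|\le1}\frac{[G_{\sigma'}(h)-G_\sigma(h)]_+}{\|h\|^2}.$$
This is not symmetric, but it satisfies the triangle inequality. Since $t^{-2}G_\sigma(th)\to A(h)$ as $t\downarrow0$, we have
$$A'\le A+d(\sigma,\sigma')\|\cdot\|^2. \tag{11}$$

The next lemma says that if $A$ is not exact in some direction, it can be lowered in that direction at a relatively negligible cost.

LEMMA 2. *Let $\sigma=(x,A)$ be a contact, and suppose $\liminf_{t\downarrow0}t^{-2}R_x(te)<A(e)$. Then for every $M>0$ there is a contact $\sigma'=(x',A')$ with*
$$A(e)-A'(e)>M\,d(\sigma,\sigma').$$

PROOF. We may suppose $\|e\|=1$. Let $w_t(z)=A(z)-t^{-2}R_x(tz)$. The convex functions $t^{-2}R_x(t\,\cdot)$ lie between $0$ and a fixed multiple of $\|\cdot\|^2$, so the $w_t$ are equi-Lipschitz on bounded sets. Hence there are $\gamma>0$, $a\in(0,\frac12)$ and a sequence of values $t\downarrow0$ for which
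$$w_t(z)\ge\gamma\quad\text{when }\|z-e\|\le2a. \tag{12}$$
Only these values of $t$ are used below.

Choose $\xi\in X^*$ with $\|\xi\|=\xi(e)=1$, and set
$$\psi(z)=\xi(z)-2a^{-2}\|z-\xi(z)e\|^2,\qquad D=\{z\mid\psi(z)\ge-1,\ \xi(z)\le1\}.$$
The set $D$ is closed and convex. On it, $\|z-\xi(z)e\|\le a$ and $\|z\|\le2$. Fix $m\ge2$, and put $\eta=\gamma\exp(-m)$ and $b=\eta\exp(m\psi)$. Thus $b\le\gamma$ on $D$. Since $\sigma$ is a contact, there is $r\in(0,1]$ such that
$$w_t(z)\ge-(\eta/16)\|z\|^2\quad\text{when }\|tz\|\le2r. \tag{13}$$

Let $t\le r/2$. For some $\ell_0\in X^*$ with $\|\ell_0\|\le\eta/8$, the function $w_t-b-\ell_0$ has a minimizer $z$ on $D$. Write $b_0=b(z)$. Comparison with $0$ gives $w_t(z)\le b_0-3\eta/4$, while $w_t(z)\ge-\eta/4$ by (13). Hence
$$\eta/2\le b_0\le\gamma,\qquad|w_t(z)|<b_0.$$
It follows that $\psi(z)\ge-\frac12$ and, by (12), that $\xi(z)<1-a$. So $D$ contains a ball around $z$ whose radius $a_1$ depends only on $a$.

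Let $\ell=\psi'(z)$, and note that $\ell(e)=1$. Below, $C_1$ and $C$ are positive constants depending only on $a$ and $\kappa$. Put
$$\Lambda(h)=w_t(z+h)-w_t(z)-mb_0\ell(h)-\ell_0(h).$$
For $\|h\|\le a_1$, minimality and (5) give
$$\Lambda(h)\ge b_0\big[\exp\big(m\ell(h)-C_1m\|h\|^2\big)-1-m\ell(h)\big].$$
For $a_1\le\|h\|\le r/t$, (13) gives
$$\Lambda(h)\ge-(\eta/16)(2+\|h\|)^2-b_0-C_1mb_0\|h\|.$$
With $\delta=Cmb_0$ for suitable $C$, we conclude that $\Lambda(h)\ge-\delta\|h\|^2$ for $\|h\|\le r/t$, and that $\Lambda(h)\ge\frac12m^2b_0\ell(h)^2-\delta\|h\|^2$ for small $h$.

Set $x_1=x+tz$ and $y_1=f'(x)+t\,(DA(z)-mb_0\ell-\ell_0)$. Then
$$\Lambda(h)=A(h)-t^{-2}\big[f(x_1+th)-f(x_1)-\langle y_1,th\rangle\big].$$
Therefore $y_1=f'(x_1)$. With $A_1=A-\frac12m^2b_0\ell^2$ and some $r_1\in(0,r]$, we have
$$R_{x_1}\le A+\delta\|\cdot\|^2\ \text{ on }rB_X,\qquad R_{x_1}\le A_1+\delta\|\cdot\|^2\ \text{ on }r_1B_X. \tag{14}$$

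As $t\downarrow0$, $x_1\to x$ and $y_1\to f'(x)$, so $R_{x_1}\to R_x$ uniformly on $B_X$. Meanwhile $r$ is fixed and $\delta\ge Cm\eta/2$. Using the first part of (14) on $rB_X$ and uniform convergence outside it, we can fix $t$ so that
$$\|x_1-x\|+\|y_1-f'(x)\|\le\delta,\qquad R_{x_1}\le G_\sigma+\delta\|\cdot\|^2\ \text{ on }B_X.$$

Apply Proposition 1 to $A_1-R_{x_1}$ on $r_1B_X$, with $\epsilon=\delta$. It gives $x'$, with $(x',f'(x'))$ arbitrarily near $(x_1,y_1)$, and a compact form $B$ with $\|B\|\le6\kappa^2\delta$, such that
$$R_{x'}\le A_1+6\kappa^2\delta\|\cdot\|^2\ \text{ on }\tfrac12r_1B_X,\qquad R_{x'}(h)\le A_1(h)+B(h)+o(\|h\|^2).$$
The form $A'=A_1+B$ is nonnegative because $R_{x'}\ge0$. It is compact because $A'\le A+B$. So $\sigma'=(x',A')$ is a contact.

Choose the approximation within $\delta$, and so close that $R_{x'}(h)\le R_{x_1}(h)+\delta\|h\|^2$ for $r_1/2\le\|h\|\le1$. Then $G_{\sigma'}\le G_\sigma+6\kappa^2\delta\|\cdot\|^2$ on $B_X$, and $d(\sigma,\sigma')\le8\kappa^2\delta$. On the other hand,
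$$A(e)-A'(e)\ge\tfrac12m^2b_0-6\kappa^2\delta=\big(m/(2C)-6\kappa^2\big)\delta.$$
It suffices to take $m$ large. ∎

PROOF THAT (d) IMPLIES (a). Fix a contact $\sigma_0=(x_0,A_0)$ and $\lambda\in(0,\frac12]$. We find a Taylor point within distance $2\lambda\|A_0\|$ of $x_0$.

Choose positive integers $j(k)\le k+1$, for $k\ge0$, that take every value infinitely often. We construct contacts $\sigma_k=(x_k,A_k)$ and a list $e_1,e_2,\dots$ in $B_X$. At stage $k$, append to the list a finite $2^{-k}$-net of $B_X$ for the seminorm $A_k^{1/2}$. With $j=j(k)$, define the *gain* of a contact $\sigma'=(x',A')$ to be $A_k(e_j)-A'(e_j)$. Call $\sigma'$ *admissible* if
$$d(\sigma_k,\sigma')\le\lambda2^{-j}\big(A_k(e_j)-A'(e_j)\big).$$
The contact $\sigma_k$ itself is admissible. Let $\gamma_k\le\|A_k\|$ be the supremum of the admissible gains, and choose an admissible $\sigma_{k+1}$ with gain at least $\gamma_k/2$.

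Let $d_k=d(\sigma_k,\sigma_{k+1})$ and $D_n=\sum_{k<n}d_k$. Fix $j$. By (11) and $A_n(e_j)\ge0$, the gains at the stages $k<n$ with $j(k)=j$ add up to at most $\|A_0\|+D_n$. Summing over $j$ gives $D_n\le\lambda(\|A_0\|+D_n)$. Hence
$$\sum_kd_k\le2\lambda\|A_0\|,\qquad\sum_{j(k)=j}\gamma_k<\infty\quad\text{for each }j. \tag{15}$$

Thus $x_k\to x$ and $f'(x_k)\to y$ for some $x,y$, with $\|x-x_0\|\le2\lambda\|A_0\|$. Put $\delta_k=\sum_{i\ge k}d_i$. By (11), the functions $A_k+\delta_k\|\cdot\|^2$ decrease pointwise to a nonnegative quadratic form $A$. This form is compact, being majorized by each of them. By Dini's theorem on the weakly compact ball, applied to $A_k+\delta_k-A$, we have $\|A_k-A\|\to0$.

For $i\ge k$ we have $R_{x_i}\le G_{\sigma_k}+\delta_k\|\cdot\|^2$ on $B_X$. Letting $i\to\infty$ shows that $y=f'(x)$ and
$$R_x\le G_{\sigma_k}+\delta_k\|\cdot\|^2\quad\text{on }B_X.$$
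Since $G_{\sigma_k}(h)=A_k(h)+o(\|h\|^2)$ and $k$ is arbitrary, $\sigma=(x,A)$ is a contact. Moreover $d(\sigma_k,\sigma)\to0$.

We claim that, for every $j$,
$$t^{-2}R_x(te_j)\to A(e_j)\quad\text{as }t\downarrow0. \tag{16}$$
If not, Lemma 2 gives a contact $\sigma'$ with $d(\sigma,\sigma')<\lambda2^{-j}(A(e_j)-A'(e_j))$. By the triangle inequality, $\sigma'$ is admissible at all late stages with $j(k)=j$. Its gains tend to a positive limit, contrary to (15).

It remains to make (16) uniform. Write $F_t=t^{-2}R_x(t\,\cdot)$ and fix $\mu\in(0,1)$. Since $\|A_k-A\|\to0$, there is a finite part of the list such that each $h\in B_X$ satisfies $A(e_j-h)\le\mu^2$ for some $e_j$ in that part. Put $v=h+(e_j-h)/\mu$. Then
$$e_j=(1-\mu)h+\mu v,\qquad\|v\|\le3/\mu,\qquad A(v)\le2\|A\|+2.$$
The function $F_t$ is convex and nonnegative, and $F_t\le A+o(1)$ uniformly on bounded sets. Therefore
$$F_t(h)\ge F_t(e_j)-\mu F_t(v)\ge A(h)-2\|A\|^{1/2}\mu-(2\|A\|+2)\mu-o(1),$$
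uniformly in $h\in B_X$. As $\mu$ is arbitrary, $F_t\to A$ uniformly on $B_X$. So $x$ is a Taylor point. ∎

**4. Necessity of the conditions.** Let $\mathcal C$ be the set of convex 1-Lipschitz functions on $X$, and write
$$\Delta f(x;h)=\tfrac12[f(x+h)+f(x-h)]-f(x).$$

LEMMA 3. *If $X$ is not 2-smoothable, there is $F\in\mathcal C$ such that $\limsup_{h\to0}\Delta F(x;h)/\|h\|^2=\infty$ at every $x$. If $X$ is a dual space, $F$ can be taken weak\* lower semicontinuous.*

PROOF. Fix $M,\rho>0$. For $\phi\in\mathcal C$ define
$$\Gamma\phi(x)=\sup_h\big\{\tfrac12[\phi(x+h)+\phi(x-h)]-M\|h\|^2\big\}.$$
The functions $\phi_n=\Gamma^n\|\cdot\|$ are even, belong to $\mathcal C$, and increase with $n$.

We claim that $\phi_n(0)\to\infty$. Otherwise they have an even limit $\phi\in\mathcal C$ with $\phi\ge\|\cdot\|$ and $\Delta\phi(x;h)\le M\|h\|^2$. The set $\{\phi\le\phi(0)+1\}$ is then the unit ball of an equivalent norm $|\cdot|$. Let $|x|=1$ and $y\in\partial\phi(x)$, so that $\|y\|\le1\le\langle y,x\rangle$. For $k\in\ker y$ we have $\phi(x+k)\le\phi(x)+2M\|k\|^2$, and so $|x+k|\le1+2M\|k\|^2$ by convexity. Any $h$ can be written as $\lambda x+k$ with $k\in\ker y$ and $|\lambda|+\|k\|=O(\|h\|)$. This gives $|x+h|+|x-h|\le2+O(\|h\|^2)$ uniformly in $x$, contrary to hypothesis.

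Choose $N$ with $\phi_N(0)\ge2\rho+2$, and put $f=\max_{0\le n\le N}(\phi_n-n/N)$. When $\|x\|\le\rho$, the maximum is attained at some $n\ge1$, and hence $\Gamma f(x)\ge f(x)+1/N$. So $\Delta f(x;h)>M\|h\|^2$ for some $h$.

Let $f_j$ be this function for $M=4^j$ and $\rho=j$, and put $F=\sum_{j\ge1}2^{-j}(f_j-f_j(0))$. At every $x$ the quotient $\Delta F(x;h)/\|h\|^2$ is unbounded. It is at most $1/\|h\|$, so the large values occur as $h\to0$. If we start from a dual norm, all terms of the series are nonnegative and weak* lower semicontinuous. ∎

The tree condition is harder to exploit. We need one convex function that grows quadratically in every cofinite subspace at infinitely many scales, with a fixed constant. Summing over scales loses the constant, and minimizing over scales loses convexity. We make the scales compatible by constructing a semigroup.

LEMMA 4. *Suppose $X$ satisfies* (5) *and contains a quadratic tree, with $\theta$ as in* (ii). *Then there are $f\in\mathcal C$ and $\tau_0>0$ such that*
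$$\sup\{f(x+h)\mid h\in Z,\ \|h\|^2\le\kappa t\}\ge f(x)+\theta t/2 \tag{17}$$
*whenever $\|x\|\le\theta/8$, $Z$ is cofinite, and $t=2^{-n}\le\tau_0$.*

PROOF. Write $S_s=\{x\mid(x,s)\in S\}$. For $0<t\le1$, let $\mathcal E_t$ be the set of order-preserving maps $P:\mathcal C\to\mathcal C$ such that, for all $\phi\in\mathcal C$,
$$\phi(x)\le P\phi(x)\le\sup\{\phi(x+h)\mid h\in Z,\ \|v+h\|^2\le\|v\|^2+\kappa t\} \tag{18}$$
for all $x,v\in X$ and all cofinite $Z$, and
$$\inf_{S_s}P\phi\ge\inf_{S_{s+t}}\phi\quad\text{for }0\le s\le1-t. \tag{19}$$

This set is nonempty. It contains the map
$$P\phi(x)=\inf_Z\ \sup\{\phi(x+h)\mid h\in Z,\ \|h\|^2\le t\}.$$
The infimum, over cofinite $Z$, is directed and so preserves convexity. To get (18), use the subspace $Z\cap\ker Jv$ and (5). To get (19), use property (i) of the tree.

Order maps pointwise. Then $\mathcal E_t$ is closed under suprema of nonempty subsets and infima of nonempty chains. Also, if $P\in\mathcal E_t$, $Q\in\mathcal E_{t'}$ and $t+t'\le1$, then $PQ\in\mathcal E_{t+t'}$. For (18), apply the bound for $P$ with $v$ and then the bound for $Q$ with $v+h$. Condition (19) is immediate.

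Consider the sequences $(P_n)_{n\ge0}$ with $P_n\in\mathcal E_{2^{-n}}$ and $P_{n+1}^2\le P_n$. The greatest elements of the sets $\mathcal E_{2^{-n}}$ form one such sequence. The infimum of a chain of such sequences is another, since the maps preserve order. By Zorn's lemma there is a minimal one. But then $(P_{n+1}^2)_{n\ge0}$ is a sequence of the same kind and lies below it. Therefore
$$P_{n+1}^2=P_n\quad\text{for all }n.$$

For dyadic $\tau=j2^{-n}\in[0,1]$ we may now define $W_\tau=P_n^j\|\cdot\|$ without ambiguity. By (18) and (19),
$$W_\tau(x)\le\|x\|+\sqrt{\kappa\tau},\qquad W_1(0)\ge\theta.$$
Put $f=\sup_\tau(W_\tau-\theta\tau/2)$ and $\tau_0=\theta^2/(64\kappa)$. If $\|x\|\le\theta/8$, the term $\tau=1$ is at least $3\theta/8$, while the terms $\tau\le\tau_0$ are at most $\theta/4$. So only $\tau>\tau_0$ matters. For such $\tau$ and $t=2^{-n}\le\tau_0$ we have $W_\tau=P_nW_{\tau-t}$. By (18) with $v=0$,
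$$W_\tau(x)-\theta\tau/2\le\sup\{f(x+h)\mid h\in Z,\ \|h\|^2\le\kappa t\}-\theta t/2.$$
Taking the supremum over $\tau$ gives (17). ∎

LEMMA 5. *If* (b) *holds, every nonnegative continuous quadratic form on $X$ is compact.*

PROOF. Let $A=|T\cdot|^2$ be noncompact, where $T$ maps into a Hilbert space. There is $c>0$ such that every cofinite subspace contains a unit vector with $A>c$. By induction we get a bounded sequence $x_n$ with the $Tx_n$ orthonormal.

Put $\xi_n(x)=(Tx,Tx_n)$ and $g(x)=1+\sum\max\{\xi_n(x),0\}^2$. The function $\sqrt g$ is convex and Lipschitz. It has a Taylor point $x$, which is also one of $g$. Thus
$$g(x+tx_n)-g(x-tx_n)=4t\max\{\xi_n(x),0\}+o(t^2),$$
uniformly in $n$. For fixed $t>0$, as $n\to\infty$, we have $\xi_n(x)\to0$ and the left side tends to $t^2$. This is a contradiction. ∎

COMPLETION OF THE PROOF OF THEOREM 1. Assume (b) or (c). Then for every $F\in\mathcal C$, the function $-F$ has a compact subgradient somewhere. Under (b) this follows from Lemma 5. Under (c) it follows because the Clarke subdifferential of a Lipschitz function is nonempty. By Lemma 3, $X$ is 2-smoothable.

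Suppose $X$ contains a quadratic tree. Take $f$ from Lemma 4, and let $F(x)=\sum_{j\ge1}2^{-j}f(x/j)$. Let $-F$ have a compact subgradient at $x$, and choose $j$ with $\|x/j\|\le\theta/8$. Subtracting a supporting affine function of the sum of the other terms, we get
$$f(x/j+h)\le f(x/j)+\langle y,h\rangle+A(h)+o(\|h\|^2)$$
for some $y\in X^*$ and some compact form $A$. Choose a cofinite $Z\subset\ker y$ on which $A\le\theta\|\cdot\|^2/(4\kappa)$. Then (17) fails for small $t$. So (d) holds. ∎

**5. Hilbert subspaces as the obstruction.** The tree condition can sometimes be checked directly. Suppose the modulus of asymptotic uniform smoothness [12],
$$\bar\rho(t)=\sup_{\|x\|=1}\ \inf_Z\ \sup_{h\in Z,\ \|h\|\le t}\|x+h\|-1,$$
is $o(t^2)$. Take $n$ steps with $t=1/n$ in a tree. With suitable subspaces, each step increases $\max\{\|x\|,\theta/2\}$ by $o(1/n)$, which contradicts (ii). So there is no tree.

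In the usual classes of spaces much less is needed. Recall that $X$ is a *UMD space* if changing the signs of the differences of an $X$-valued martingale changes its $L^2$ norm by at most a constant factor.

THEOREM 2. *Let $X$ be a Banach lattice or a UMD space. Then $X$ has the properties in Theorem* 1 *if and only if it has type* 2 *and contains no subspace isomorphic to $\ell_2$.*

For example, the properties hold in $\ell_r(I)$ for any set $I$ and in $\ell_r(\ell_s)$, when $2<r,s<\infty$. They hold in the 2-convexified Tsirelson space [17], although it is a weak Hilbert space. By the corollary to Theorem 1 they hold in all subspaces and quotients of these spaces. They fail in every $L^r[0,1]$.

Below, $\varepsilon_i$ are independent random signs and $\mathbf E$ denotes expectation.

LEMMA 6. *If $X$ satisfies* (5) *and has a bounded sequence with $\|\sum a_nx_n\|^2\ge c\sum a_n^2$ for some $c>0$ and all finite sums, then $X$ contains $\ell_2$.*

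PROOF. Passing to differences of disjoint pairs in a weakly convergent subsequence, we may suppose $x_n\to0$ weakly. Since $J$ is continuous and homogeneous, a further subsequence satisfies $|\langle Jx,x_n\rangle|\le2^{-n}\|x\|$ for all $x$ in the span of $x_1,\dots,x_{n-1}$. By (5), the partial sums $s_n$ of $\sum a_nx_n$ obey
$$\|s_n\|^2\le(1+4^{-n})\|s_{n-1}\|^2+Ca_n^2.$$
This gives the matching upper estimate. ∎

LEMMA 7. *Suppose $X$ satisfies* (5) *and does not contain $\ell_2$, and let $\epsilon,\tau_0>0$. There is a rule that selects, from the preceding choices, a number $t_k\le\tau_0$ of the form $2^{-n}$ and a cofinite subspace $Z_k$, with the following effect. However the vectors $h_k\in Z_k$ with $\|h_k\|^2\le t_k$ are chosen, $\sum t_k$ reaches exactly* 1 *in finitely many steps, and then*
$$\mathbf E\Big\|\sum\varepsilon_kh_k\Big\|^2\le\epsilon.$$

PROOF. Let $\mathcal A$ be the set of quadratic forms with $0\le A\le\|\cdot\|^2$. We first show that, for any finite sequence of vectors,
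$$\mathbf E\Big\|\sum\varepsilon_kh_k\Big\|^2\le\frac{\pi\kappa}2\sup_{A\in\mathcal A}\sum A(h_k). \tag{20}$$
The left side is at most $(\pi/2)\mathbf E\|G\|^2$, where $G=\sum g_kh_k$ with independent standard Gaussians $g_k$. On a finite-dimensional subspace containing the $h_k$, let $\omega$ be a mollification of $\|\cdot\|^2$. The heat equation gives
$$\mathbf E\,\omega(G)-\omega(0)=\sum Q(h_k),\qquad Q(h)=\tfrac12\int_0^1\mathbf E\,D^2\omega(\sqrt s\,G)(h,h)\,ds.$$
By (5), $0\le Q\le\kappa\|\cdot\|^2$ on that subspace. Take a pointwise cluster point of these forms as the subspace grows and the mollifier shrinks. This proves (20).

Every $A\in\mathcal A$ is compact. Otherwise the sequence $x_n$ constructed at the start of the proof of Lemma 5 would satisfy the hypothesis of Lemma 6. Thus $\mathcal A$ is a bounded, pointwise compact subset of the Banach space $C_0$ of weakly continuous functions on $B_X$ that vanish at $0$. By Grothendieck's theorem [18], it is weakly compact. By the theorem of Davis, Figiel, Johnson and Pełczyński [19], it lies in the image of a bounded set under a bounded operator $\iota:\mathcal R\to C_0$ with $\mathcal R$ reflexive. The reflexive space $\mathcal R^*$ has an equivalent Fréchet differentiable norm [18], whose square $N$ is of class $C^1$.

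For $e\in B_X$, let $\hat e\in\mathcal R^*$ be the functional $\phi\mapsto(\iota\phi)(e)$. Then $\|\hat e\|\le L$ for a constant $L>0$, and $\hat e\to0$ weakly as $e\to0$ weakly. Put $e_k=h_k/\sqrt{t_k}$ and $w_k=\sum_{i\le k}t_i\hat e_i$. There is a constant $C$ such that
$$\sup_{A\in\mathcal A}\sum_{i\le k}A(h_i)\le C\,N(w_k)^{1/2}. \tag{21}$$

Fix $\beta>0$. Choose $Z_{k+1}$ so that $\langle N'(w_k),\hat e\rangle\le\beta$ for all $e\in B_X\cap Z_{k+1}$. Choose for $t_{k+1}$ the largest number $2^{-n}\le\min\{\tau_0,1-\sum_{i\le k}t_i\}$ such that
$$\|N'(w)-N'(w_k)\|\le\beta/L\quad\text{when }\|w-w_k\|\le L2^{-n}. \tag{22}$$
Then $N(w_{k+1})\le N(w_k)+2\beta t_{k+1}$, so $N(w_k)\le2\beta$ throughout. For small $\beta$, (20) and (21) give the estimate.

If the process were infinite, we would have $t_k\to0$, and $w_k$ would converge. By continuity of $N'$ at the limit, (22) would hold for all large $k$ and all $2^{-n}$ below a fixed bound. Eventually $t_{k+1}$ would be the largest power of 2 not exceeding $1-\sum_{i\le k}t_i$. But this exhausts a dyadic rational in finitely many steps. ∎

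PROOF OF THEOREM 2. A 2-smoothable space has type 2, and a space containing $\ell_2$ contains a quadratic tree. This proves necessity.

Conversely, a lattice of type 2 is 2-smoothable [20, §1.f]. So is a UMD space of type 2, since it has martingale type 2 [14]. Suppose, then, that $X$ satisfies (5), does not contain $\ell_2$, and contains a quadratic tree.

*Suppose $X$ is a lattice.* Being reflexive, it is order continuous. If it were not atomic, some band would be a function space between $L^\infty$ and $L^1$ over a nonatomic probability space [20, Theorem 1.b.14]. By Khintchine's inequality, a Rademacher sequence there would satisfy the hypothesis of Lemma 6. So $X$ is atomic, and its normalized atoms form an unconditional basis, possibly uncountable.

Follow the rule of Lemma 7, letting the tree supply the $h_k$. Approximate each $h_k$ within $2^{-k}\epsilon$ by a finite part of its expansion. Shrink all later subspaces so that their elements vanish on those coordinates. The approximants are then disjoint, so
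$$\theta\le\Big\|\sum h_k\Big\|\le\epsilon+C\Big(\mathbf E\Big\|\sum\varepsilon_kh_k\Big\|+\epsilon\Big)\le\epsilon+C(\sqrt\epsilon+\epsilon),$$
where $C$ is the unconditional constant. This is false for small $\epsilon$.

*Suppose $X$ is a UMD space.* Take $f$ and $\tau_0$ from Lemma 4. Construct a martingale by $M_0=0$ and $M_k=M_{k-1}+\varepsilon_kh_k$, applying the rule of Lemma 7 along each path to the vectors $h_k/\sqrt\kappa$. If $\|M_{k-1}\|>\theta/8$, take $h_k=0$. Otherwise use (17) to choose $h_k\in Z_k$, in the kernel of a subgradient of $f$ at $M_{k-1}$, with $\|h_k\|^2\le\kappa t_k$ and
$$f(M_{k-1}+h_k)\ge f(M_{k-1})+\theta t_k/3.$$
Then also $f(M_{k-1}-h_k)\ge f(M_{k-1})$.

Every path terminates, so by König's lemma the martingale has finite length. Let $M$ be its final value and $P$ the probability that $\|M\|>\theta/8$. Then
$$\mathbf E\|M\|\ge\theta P/8,\qquad\mathbf E\|M\|\ge\mathbf Ef(M)-f(0)\ge\theta(1-P)/6.$$
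Hence $\mathbf E\|M\|\ge\theta/16$. On the other hand, with fresh independent signs $\varepsilon_k'$, the UMD property and Lemma 7 give
$$\mathbf E\|M\|^2\le C\,\mathbf E\Big\|\sum\varepsilon'_k\varepsilon_kh_k\Big\|^2\le C\kappa\epsilon.$$
This is a contradiction for small $\epsilon$. ∎

**6. Marginal values and tilted problems.** Consider first the problem of minimizing $f_0(x)$ over $x\in C$ subject to $G(x)+u=0$, where $G$ takes values in a space $X$ satisfying (d). Suppose the optimal value $p(u)$ is lower semicontinuous and never $-\infty$. If $y$ is a compact subgradient of $p$ at $u$, then for each $\epsilon>0$ there is a form $A\ge0$ of finite rank such that
$$f_0(x)+\langle y,G(x)+u\rangle+A(G(x)+u)+\epsilon\|G(x)+u\|^2\ge p(u)$$
for all $x\in C$ with small enough residual $G(x)+u$. This is (4), with the compact form approximated in norm. By Theorem 1(c), the marginal values are therefore generated by multipliers of nearby problems for which, locally, only finitely many linear combinations of the constraints need more than an arbitrarily small penalty.

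Next let the decisions range over a Banach space $V$, and for $w\in V^*$ consider
$$(Q_w)\qquad\text{minimize }f_0(x)+\langle w,x\rangle\text{ over }x\in V.$$
Constraints are represented by infinite values of $f_0$. We call the problem *bounded* if $f_0$ is lower semicontinuous and bounded below, and the set where it is finite is nonempty and bounded. The function $q(w)=\inf(Q_w)$ is then concave and Lipschitz.

THEOREM 3. *The optimal value function of every bounded problem on $V$ has a Taylor point if and only if $V^*$ is 2-smoothable and contains no quadratic tree. In that case, for each bounded problem there is a dense set of $\bar w\in V^*$ with the following properties.*

(A) *$(Q_{\bar w})$ has a unique solution $\bar x$, and for some $c>0$,*
$$f_0(x)+\langle\bar w,x\rangle\ge q(\bar w)+c\|x-\bar x\|^2\quad\text{for all }x.$$

(B) *There is a compact, symmetric, positive semidefinite operator $H:V^*\to V$ such that*
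$$q(\bar w+h)=q(\bar w)+\langle h,\bar x\rangle-\tfrac12\langle h,Hh\rangle+o(\|h\|^2).$$

(C) *If $x_h$ solves $(Q_{\bar w+h})$ to within $o(\|h\|^2)$ in value as $h\to0$, then $x_h=\bar x-Hh+o(\|h\|)$.*

COROLLARY. *Every bounded problem on $\ell_s$, $1<s<2$, has properties* (A)–(C) *for a dense set of tilts. On each $\ell_s$ with $s=1$ or $s\ge2$, there is a bounded problem whose optimal value function has no Taylor point.*

PROOF OF THEOREM 3. By conjugacy, every weak* lower semicontinuous Lipschitz convex function on $V^*$ equals $-q$ for some bounded problem. If all these functions have Taylor points, Lemma 3 shows that $V^*$ is 2-smoothable. Then $V$ is reflexive, so every Lipschitz convex function on $V^*$ is weak* lower semicontinuous. Thus (b) holds in $V^*$, and with it (d).

Conversely, assume (d) for $V^*$. By Theorem 1, the Taylor points $\bar w$ of $q$ are dense. At such a point, reflexivity and Lemma 5 give the expansion in (B) for some $\bar x\in V$. Since $q$ is Lipschitz, there is $K>0$ such that, for all $x$ and $h$,
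$$f_0(x)+\langle\bar w+h,x\rangle\ge q(\bar w+h)\ge q(\bar w)+\langle h,\bar x\rangle-K\|h\|^2.$$
Optimizing in $h$ gives the inequality in (A) with $c=1/(4K)$. Minimizing sequences therefore converge to $\bar x$, which is the unique solution by lower semicontinuity.

Finally, if $x_h$ is as in (C), then for all $k\in V^*$,
$$q(\bar w+h+k)\le q(\bar w+h)+\langle k,x_h\rangle+o(\|h\|^2).$$
Insert (B), and take the supremum over $\|k\|=\mu\|h\|$ for a fixed $\mu\in(0,1)$. The result is
$$\|x_h-\bar x+Hh\|\le\tfrac12\mu\|H\|\,\|h\|+o(\|h\|).$$
Since $\mu$ is arbitrary, (C) follows. ∎
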